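\documentclass[12pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\def\vb{{\bm b}}\def\ve{{\bm e}}\def\vg{{\bm g}}\def\vs{{\bm s}}
\def\vt{{\bm t}}\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vw{{\bm w}}\def\vy{{\bm y}}
\def\vD{{\bm\Delta}}
\def\mA{{\bm A}}\def\mB{{\bm B}}\def\mH{{\bm H}}\def\mI{{\bm I}}
\def\mQ{{\bm Q}}\def\mR{{\bm R}}\def\mW{{\bm W}}\def\mX{{\bm X}}
\def\mY{{\bm Y}}\def\mS{{\bm\Sigma}}

\title{The Sharp Capacity of Linear Associative Memories\\ for Many-to-One Associations}
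\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear associative memory with random $d$-dimensional embeddings can store an injective table of nearly $d^2$ facts, but repeated answers can reduce its capacity to order $d$. We determine the capacity, including its leading constant, for every association over a polynomial-size vocabulary in which each answer is used $o(d)$ times. Two explicit conditions are necessary and sufficient. The first is a Kraft inequality: the $j$th most common answer can be used about $d/(2\log j)$ times. The second limits the total number of facts, and charges extra for answers that come close to this quota. In particular, the threshold $d^2=2N\log M$ for $N$ facts and $M\gg d$ output tokens, recently established for bijections, holds whenever each answer is used $o(d/\log d)$ times, and can fail beyond that point. We also find that enlarging the vocabulary from $d$ to $d\log d$ tokens can remove exactly a quarter of the capacity, even if the new tokens are never correct. Our construction is explicit, and the matching lower bound holds for all real weight matrices.
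\end{abstract}

\section{Introduction}

Language models answer a great many factual questions from their weights alone \citep{petroni}. Many of these questions have the same answer. The prompt ``Where was $x$ born?'' should return ``Paris'' for thousands of people $x$, the name of a small town for a handful, and most tokens of the vocabulary for nobody. A table of facts is a many-to-one map, with very uneven classes.

\citet{nichani} study the storage of such a map $f^*:[N]\to[M]$ in a $d\times d$ matrix acting on random embeddings. Their Theorem~1 shows that $d^2\gtrsim N\operatorname{polylog}N$ suffices if $f^*$ is injective, and they point out that without injectivity the capacity can fall to order $d$. Later work made the injective case exact: a bijection can be stored up to the threshold $d^2=2N\log N$ \citep{giorlandino,barnfield}. To our knowledge, no sharp result covers the range between these extremes. How much repetition does a linear memory tolerate, and what does further repetition cost?

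We answer both questions with an explicit formula in the class sizes. Our contributions are the following.
\begin{itemize}
\item In \Cref{sec:capacity} we define the \emph{load} of an association, and show that storage has a sharp threshold at load one when every class has size $o(d)$. With no restriction on the class sizes, the load still gives the order of the capacity, with no logarithmic gap.
\item In \Cref{sec:construction} we give a construction that reaches the threshold. It shields common answers from interference, and then repairs the remaining errors on reserved input coordinates.
\item In \Cref{sec:lower} we prove the matching lower bound by building a certificate of infeasibility. It makes no assumption on the precision, norm or spectrum of the weights.
\end{itemize}

\section{Related Work}

\paragraph{Capacity of associative memories.}
Outer-product memories go back to \citet{kohonen} and \citet{hopfield}. \citet{cabannes} studied them with random embeddings and arg-max decoding, and obtained capacity of order $d$ for maps with few outputs. The closest results to ours concern bijections with Gaussian embeddings. \citet{giorlandino} identified the threshold $d^2=2N\log N$ and established it in a decoupled model, and \citet{barnfield} proved it in the original model. \citet{lee} studied how many one-to-one facts can be recalled above this threshold. We claim no novelty for bijections. In that case neither the quota nor the penalty in our formula plays a role.

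\paragraph{Linear classifiers.}
With two classes, the capacity is $2d$ \citep{wendel,cover}, and \citet{gardner} computed its dependence on the margin. When $M\le d$, our problem is the separability of $M$ random classes by a multiclass linear classifier. \Cref{thm:kraft} gives its threshold for a growing number of classes of unequal sizes.

\paragraph{Factual recall.}
Other recent work improves the MLP constructions of \citet{nichani} \citep{dugan,garcia}, allows the embeddings to be learned \citep{ravfogel}, or analyzes training from finite samples \citep{vural}. The storage lower bounds in \citep{nichani,dugan} count bits, and so do not constrain real-valued weights.

\paragraph{Techniques.}
Repairing violated constraints on fresh blocks of coordinates is an idea of \citet{kimroche}, who used it for the binary perceptron. The vectors we write into the memory are minimum-variance beamformers \citep{capon}. We analyze them by the standard leave-one-out method \citep{silverstein}, and the resulting equation is familiar from linear multiuser receivers \citep{tsehanly}. Our certificate compares the correct score with an average of high-scoring competitors, as does the tail-average margin of \citet{barnfield}.

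\section{The Capacity of a Many-to-One Memory}\label{sec:capacity}

\paragraph{Setup.}
We use the model of \citet{nichani}. Fix $f^*:[N]\to[M]$, and draw the embeddings $\{\ve_x\}_{x\in[N]}$ and $\{\vu_y\}_{y\in[M]}$ independently and uniformly from the unit sphere of $\R^d$. We call $f^*$ \emph{storable} if some $\mW\in\R^{d\times d}$ satisfies
\begin{align}\label{eq:store}
(\vu_{f^*(x)}-\vu_y)^\top\mW\ve_x>0\qquad\text{for all }x\in[N]\text{ and }y\ne f^*(x).
\end{align}
Let $n_y$ be the number of inputs with answer $y$, and label the outputs so that $n_1\ge\dots\ge n_M\ge0$. Outputs with $n_y=0$ are never correct, but they still compete in \eqref{eq:store}. We consider sequences of problems with $d\to\infty$ and $2\le M\le d^{O(1)}$. ``With high probability'' means with probability tending to one, and logarithms are natural. The \emph{quota} of the $j$th output is
\[
c_j:=\frac{d}{2\log(j+1)}.
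\]

\subsection{Unconstrained Scores}

We first remove the output embeddings. Call $f^*$ \emph{separable} if there are $\vw_1,\dots,\vw_M\in\R^d$ with $\ip{\vw_{f^*(x)}-\vw_y}{\ve_x}>0$ for all $x$ and $y\neq f^*(x)$. Every storable map is separable, and the converse holds almost surely when $M\le d$.

\begin{theorem}[Kraft inequality]\label{thm:kraft}
Assume that $n_1=o(d)$. If $\limsup\max_j n_j/c_j<1$, then $f^*$ is separable with high probability. If $\liminf\max_j n_j/c_j>1$, then with high probability it is not separable.
\end{theorem}

Up to a factor $1+o(1)$ in the class sizes, the condition reads $\sum_y e^{-d/(2n_y)}\le1$. This is Kraft's inequality for code lengths $d/(2n_y)$. Informally, a halfspace fitted to $n_y$ random points also covers a fraction $e^{-d/(2n_y)}$ of the sphere, and these regions must fit together.

\subsection{Random Output Embeddings}

When $M>d$, the vectors $\vw_y=\mW^\top\vu_y$ cannot be chosen separately. Whatever is written for one output leaks into the others, which leads to a second condition.

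\begin{definition}[Load]\label{def:load}
A vector $n\in[0,\infty)^M$ with sum $N$ is \emph{admissible} if
\begin{align}
n_j&\le c_j\quad\text{for all }j,\label{eq:K}\\
N&\le\sup_{\sigma\ge0}F(\sigma),\qquad\text{where}\quad F(\sigma):=\sigma d-\sum_{j=1}^M\Big(\sqrt\sigma-\sqrt{c_j-n_j}\Big)_+^2.\label{eq:W}
\end{align}
The \emph{load} of $f^*$ is $\rho:=\inf\{t>0:(n_j/t)_{j\in[M]}\text{ is admissible}\}$.
\end{definition}

Decreasing the entries of an admissible vector keeps it admissible. Our main result is that the load determines whether $f^*$ can be stored.

\begin{theorem}[Sharp capacity]\label{thm:main}
Assume that $n_1=o(d)$. If $\limsup\rho<1$, then $f^*$ is storable with high probability. If $\liminf\rho>1$, then with high probability it is not storable.
\end{theorem}

For large vocabularies, the supremum in \eqref{eq:W} can be evaluated.

\begin{corollary}\label{cor:large}
If $M/d\to\infty$, then the load changes by a factor $1+o(1)$ when \eqref{eq:W} is replaced with
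\begin{align}\label{eq:simple}
N+\sum_{j=1}^M\Big(\sqrt{c_M}-\sqrt{c_j-n_j}\Big)_+^2\le\frac{d^2}{2\log(M+1)}.
\end{align}
\end{corollary}

Each fact thus costs one unit of a budget of about $d^2/(2\log M)$. An answer incurs an additional penalty once its unused quota $c_j-n_j$ drops below $c_M$. In two natural cases, repetition costs nothing.

\begin{corollary}\label{cor:free}
If $M/d\to\infty$ and $n_1=o(d/\log d)$, then $\rho=(1+o(1))\frac{2N\log M}{d^2}+o(1)$. If $M\to\infty$ and all $M$ classes have the same size, then $\rho=(1+o(1))\frac{2N\log M}{d\min(d,M)}$.
\end{corollary}

The next example shows that the penalty can change the leading constant.

\begin{corollary}\label{cor:example}
Fix $\beta>0$ and $\gamma\ge1$, and let $M=d^{\gamma+o(1)}$ with $M/d\to\infty$. Suppose that $\lfloor\beta d\rfloor$ outputs are used $K$ times each and the others are unused. Then the threshold is at $K=x_*\,d/(2\log d)$, where (with $1/0=\infty$)
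\[
x_*=\begin{cases}
1 & \text{if }\beta\le\frac1{\gamma+1},\\[2pt]
1-\dfrac{(\gamma+1-1/\beta)^2}{4\gamma} & \text{if }\frac1{\gamma+1}\le\beta\le\frac1{\gamma-1},\\[6pt]
1/(\beta\gamma) & \text{if }\beta\ge\frac1{\gamma-1}.
\end{cases}
\]
\end{corollary}

For instance, $d$ equally common answers support $d^2/(2\log d)$ facts when $M=d$. If unused tokens enlarge the vocabulary to $M=d\log d$, then $\beta=\gamma=1$ and the capacity falls to $\frac34\cdot d^2/(2\log d)$. The information in the table is unchanged, and so is $\log M$ to leading order.

Finally, the load gives the right order for all class sizes.

\begin{corollary}\label{cor:all}
For every $f^*$, up to absolute constants,
\[
\rho\asymp\max_j\frac{n_j\log(j+1)}{d}+\frac{N\log M}{d^2}.
\]
With no assumption on $n_1$, the probability that $f^*$ is storable tends to one if $\rho\to0$, and to zero if $\rho\to\infty$.
\end{corollary}

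\paragraph{Remarks.}
The assumption $n_1=o(d)$ is needed for the constant in \Cref{thm:main}: for $M=2$ the threshold is $n_1+n_2=2d$ \citep{cover}. \Cref{cor:all} identifies when the collapse noted in \citep{nichani} occurs. If the $j$th answer accounts for a fraction $\omega_j$ of the facts, then the capacity has order $\min\{d/\max_j\omega_j\log(j+1),\ d^2/\log M\}$. The results of this section are derived in \Cref{app:capacity} from those of the next two sections.

\section{The Construction}\label{sec:construction}

Rescaling $\ve_x$ by a positive number does not affect \eqref{eq:store}, so from now on we take $\ve_x\sim\mathcal N(0,\mI_d)$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $d^{-\omega(1)}$. The notation $\tilde O$ hides powers of $\log d$.

The memory of \citet{nichani} is $\sum_x\vu_{f^*(x)}\ve_x^\top$. We start instead from $d^{-1}\sum_x\vb_{f^*(x)}\ve_x^\top$, where the \emph{write vectors} $\vb_y$ satisfy $\ip{\vu_y}{\vb_y}=1$. The correct score is then close to one. The score of a wrong output $z$ has variance close to $I_z/d$, where
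\[
G_{zy}:=\ip{\vu_z}{\vb_y},\qquad I_z:=\sum_{y\in[M]}n_yG_{zy}^2 .
\]
Storage is possible whenever the \emph{interferences} $I_z$ satisfy a Kraft inequality.

\begin{theorem}\label{thm:construct}
Let $\vu_y,\vb_y\in\R^k$ be deterministic, with $G_{yy}=1$ and $\max_{z\ne y}|G_{zy}|\to0$. Suppose that for some fixed $\epsilon\in(0,1)$,
\[
\sum_{z\in[M]}\exp\Big(-(1-\epsilon)\frac{d}{2I_z}\Big)\to0 .
\]
Then with high probability some $\mW\in\R^{k\times d}$ satisfies \eqref{eq:store}.
\end{theorem}

\paragraph{Proof Sketch.}
We use the outer-product memory on most of the input coordinates. By the hypothesis, it handles all but a vanishing fraction of the inputs. We write each remaining input again on a small block of unused coordinates, with an amplitude proportional to its missing margin. These coordinates are independent of the errors, so the new noise can be analyzed like the old, and it is much weaker. After $O(\log\log d)$ rounds on geometrically shrinking blocks, no error remains.

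\medskip
It remains to choose the write vectors. The choice $\vb_y=\vu_y$ gives $I_z\approx n_z+N/d$, so all outputs receive the same leakage. We do better by steering leakage away from outputs with little unused quota. Set $r:=1/\log^2d$. Given \emph{shielding levels} $\tau_z\in[0,1-r]$ with $\nu:=1-\frac1d\sum_z\tau_z\ge r$, define
\begin{align}\label{eq:write}
\lambda_z=\frac{\tau_z}{1-\tau_z},\quad
\mS=\nu\mI+\sum_z\lambda_z\vu_z\vu_z^\top,\quad
\mu_y=\frac1{\vu_y^\top\mS^{-1}\vu_y},\quad
\vb_y=\mu_y\mS^{-1}\vu_y .
\end{align}

\begin{lemma}\label{lem:write}
Let the $\vu_z$ be independent and uniform on the unit sphere of $\R^d$. Let the $\tau_z$ and $n_y$ be deterministic, with $0\le n_y\le d$ and $N=\sum_yn_y\le d^2$. Put $\mB=\sum_yn_y\vb_y\vb_y^\top$. Then w.o.p., for all $z\ne y$,
\begin{gather*}
\mu_y=1+\lambda_y+\tilde O(d^{-1/2}),\qquad G_{zy}=\tilde O(d^{-1/2}),\qquad \norm\mB=\tilde O(d),\qquad \vu_z^\top\mB\vu_y=\tilde O(\sqrt d),\\
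I_z=\vu_z^\top\mB\vu_z=n_z+\frac{(1-\tau_z)^2N}{d-\sum_j\tau_j^2}+\tilde O(\sqrt d).
\end{gather*}
\end{lemma}

\paragraph{Remarks.}
Shielding reduces the leakage into $z$ by a factor $(1-\tau_z)^2$, at the cost of $\tau_z^2$ dimensions. If the unshielded leakage is $\sigma$, then the least shielding that keeps output $j$ within its quota is $\tau_j=(1-\sqrt{(c_j-n_j)/\sigma})_+$. For this choice, the requirement $N/(d-\sum_j\tau_j^2)\le\sigma$ is exactly $N\le F(\sigma)$. \Cref{thm:construct} and \Cref{lem:write} are proved in \Cref{app:construction}.

\section{Lower Bounds}\label{sec:lower}

The calculation above concerns one family of matrices. A general $\mW$ may have an uneven spectrum or strongly correlated scores, and may be tuned to every competitor. We rule out all such matrices at once, by finding a nonnegative combination of the constraints \eqref{eq:store} that nearly cancels.

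\paragraph{Setup.}
Let $N\le d^{O(1)}$. Let $\vv_1,\dots,\vv_M\in\R^k$ be deterministic vectors of norm at most $2$ that sum to zero; they will be the centered output embeddings. Let $\kappa$ be such that $\norm\mW_F\le\kappa\max_z\norm{\mW^\top\vv_z}$ for every $\mW\in\R^{k\times d}$ with columns in the span of the $\vv_z$. A \emph{certificate} consists of the following deterministic data:
\begin{itemize}
\item weights $a_x>0$ with sum $A$, coefficients $\Gamma_{zx}\in\R$, and thresholds $\theta_z\in[1,\theta]$;
\item a partition of $[N]$ into a fixed number $T\ge2$ of groups $X_i$, each of weight $A_i=(1+o(1))A/T$.
\end{itemize}
For a standard Gaussian $g$, define
\[
q_z=\P(g>\theta_z),\qquad p_z=\frac{\big(d\sum_x\Gamma_{zx}^2\big)^{1/2}}{A\theta_z},\qquad \vD_x=a_x\vv_{f^*(x)}-\sum_z\Gamma_{zx}\vv_z .
\]
Let $\zeta\ge d^{-1/2}\log d$ be such that, for all $z\ne z'$ and all $i$,
\begin{align}\label{eq:zeta}
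p_z\le\zeta q_z,\qquad \ip{\vv_z}{\vv_{z'}}\le\zeta,\qquad
\Big(\sum_{x\notin X_i}\Gamma_{zx}\Gamma_{z'x}\Big)^2\le\zeta^2\sum_{x\notin X_i}\Gamma_{zx}^2\sum_{x\notin X_i}\Gamma_{z'x}^2 .
\end{align}

\begin{theorem}\label{thm:lower}
Suppose that a certificate satisfies
\[
\limsup\sum_zp_z<1-\frac1T,\qquad \theta^4\zeta\to0,\qquad d(1+\kappa^2\zeta)\sum_xa_x^2+d\kappa^2\sum_x\norm{\vD_x}^2=o(A^2).
\]
Then with high probability no $\mW$ has $(\vv_{f^*(x)}-\vv_z)^\top\mW\ve_x>0$ for all $x$ and all $z\ne f^*(x)$.
\end{theorem}

\paragraph{Proof Sketch.}
Put $\vw_z=\mW^\top\vv_z$ and $\vt_z=\sum_x\Gamma_{zx}\ve_x$. If the $\vD_x$ are small, then the weighted sum of the correct scores is close to $\sum_z\ip{\vw_z}{\vt_z}$. We rebuild $\vt_z$ as a nonnegative combination of those inputs whose component along $\vt_z$ exceeds $\theta_z$. On average this uses about a fraction $p_z$ of the weight of each input. The sum of the correct scores is thereby rewritten as a combination of scores with strictly smaller total weight. This is impossible if each correct score is the largest. To obtain independence, each group rebuilds only the part of $\vt_z$ that comes from the other groups. The full proof is in \Cref{app:lower}.

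\paragraph{Remarks.}
The choice $\Gamma_{zx}=\mathbf 1(f^*(x)=z)$ shows that \eqref{eq:K} is necessary. For \eqref{eq:W} we take $\Gamma_{zx}=\lambda_zG_{zf^*(x)}$, so the write vectors of the construction also certify its optimality.

\section{Discussion}

We have determined how far the linear memory theorem of \citet{nichani} extends beyond injective maps. Injectivity can be replaced by a quota for each answer and a budget for the table, and neither can be relaxed by a constant factor. Three questions remain. First, when some class has size proportional to $d$, we obtain only the order of the capacity. Second, we have not treated rank-constrained matrices, which are the relevant model for an attention head. Third, above the threshold one may ask which facts an optimal memory gives up. Our formula suggests that it should first drop facts with common answers, since these carry the penalty.

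\appendix

\section{Proofs for Section \ref{sec:capacity}}\label{app:capacity}

Throughout the appendix, $d$ is sufficiently large. Standard probabilistic estimates are collected in \Cref{app:technical}.

\subsection{Preliminaries}

Let $\bar c=\frac1M\sum_jc_j$. Then $c_M\le\bar c\le Cc_M$ for an absolute constant $C$, and $\bar c=(1+o(1))c_M$ if $M\to\infty$. For a vector satisfying \eqref{eq:K}, write $s_j=c_j-n_j$, $s_{\min}=\min_js_j$, and $\tau_j(\sigma)=(1-\sqrt{s_j/\sigma})_+$. For $\sigma>0$,
\begin{align}\label{eq:F}
F(\sigma)=\sigma\Big(d-\sum_j\tau_j(\sigma)^2\Big),\qquad F'(\sigma)=d-\sum_j\tau_j(\sigma).
\end{align}

\begin{lemma}\label{lem:adm}
Let $n$ satisfy \eqref{eq:K}.
\begin{enumerate}
\item[(a)] Suppose that $s_{\min}>0$. If $M\le d$, then $\sup F=\infty$. If $M>d$, then
\[
\sup F=\min\Big\{\sum_j\frac{s_j\tau_j}{1-\tau_j}:\ \tau\in[0,1)^M,\ \sum_j\tau_j=d\Big\}\ge\frac{s_{\min}Md}{M-d}.
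\]
\item[(b)] If $n$ is admissible, then $N\le\min(d,M)\,\bar c$.
\item[(c)] If $n_j+N/d\le c_j$ for all $j$, then $n$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
For $M\le d$ and large $\sigma$ we have $F(\sigma)\ge2\sqrt\sigma\sum_j\sqrt{s_j}-\sum_js_j$, which gives the first claim of (a). For every $\tau\in[0,1)$ and $s\ge0$,
\[
\sigma\tau-\frac{s\tau}{1-\tau}\le(\sqrt\sigma-\sqrt s)_+^2,
\]
with equality at $\tau=(1-\sqrt{s/\sigma})_+$ if $s>0$. Hence $F(\sigma)\le\sum_js_j\tau_j/(1-\tau_j)$ whenever $\sum_j\tau_j=d$. If $M>d$ and $s_{\min}>0$, then by continuity some $\sigma$ has $\sum_j\tau_j(\sigma)=d$, and this gives equality. The last bound in (a) is Jensen's inequality.

For $M\le d$, part (b) follows from \eqref{eq:K}. For $M>d$, the choice $\tau_j=d/M$ gives $N\le\frac{d}{M-d}(M\bar c-N)$, that is, $N\le d\bar c$. For (c), take $\sigma=N/d$.
\end{proof}

We will check the hypothesis of \Cref{thm:construct} through the following implication:
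\begin{align}\label{eq:check}
\max_zI_z=o(d)\ \text{ and }\ \limsup\max_z\frac{I_z}{c_z}<1\quad\Longrightarrow\quad\sum_ze^{-(1-\epsilon)d/(2I_z)}\to0\ \text{ for some }\epsilon>0.
\end{align}
Indeed, for small $\epsilon$ the $z$th term is at most $(z+1)^{-1-\epsilon}$, and each term tends to zero. Dominated convergence applies.

\subsection{Proof of \Cref{thm:kraft}}

For the first claim, apply \Cref{thm:construct} with $\vu_y=\vb_y$ the standard basis of $\R^M$. Then $I_z=n_z$, and \eqref{eq:check} applies.

For the second claim, there are $\epsilon>0$ and $J=J(d)$ with $n_J\ge K:=\lceil(1+\epsilon)c_J\rceil$. Since $n_1=o(d)$, we have $J\to\infty$. Keep only the first $J$ outputs, and $K$ inputs of each. Let $\vv_1,\dots,\vv_J$ be the standard basis vectors of $\R^J$ minus their mean. It suffices to apply \Cref{thm:lower} to these vectors, for which $\kappa=\sqrt J$.

Take $a_x=1$, $\Gamma_{zx}=\mathbf 1(f^*(x)=z)$, and groups of nearly equal size. Take $\theta_z^2=\theta^2=2(1-\delta)\log(J+1)$, where $\delta\in(0,\frac14]$ satisfies $(1+\epsilon)(1-\delta)>1$. Then $A=JK$, $\vD_x=0$, and
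\[
\sum_zp_z=\sqrt{\frac{d}{K\theta^2}}\le\frac1{\sqrt{(1+\epsilon)(1-\delta)}}<1-\frac1T
\]
for a large constant $T$. Since $p_z\le1/J$ and $q_z\gtrsim J^{-(1-\delta)}/\theta$, condition \eqref{eq:zeta} holds with $\zeta=O(\theta J^{-\delta})+d^{-1/2}\log d$. Thus $\theta^4\zeta\to0$. Finally,
\[
\frac{d(1+\kappa^2\zeta)\sum_xa_x^2}{A^2}=\frac dK\Big(\frac1J+\zeta\Big)\lesssim\Big(\frac1J+\zeta\Big)\log J\to0 .
\]
All hypotheses of \Cref{thm:lower} hold. \qed

\subsection{Proof of \Cref{thm:main}: Below the Threshold}

Fix $\epsilon\in(0,1)$ such that $(1+2\epsilon)n$ is admissible. Let $s_j$ and $F$ refer to the vector $n'=(1+\epsilon)n$, with sum $N'$. Then $s_j\ge\epsilon c_j/3$ and $\sup F>N'$. Let $\sigma$ be the smallest solution of $F(\sigma)=N'$, and put $\tau_j=\tau_j(\sigma)$. Since $F'(\sigma)\ge0$, \eqref{eq:F} gives
\[
\sum_j\tau_j\le d,\qquad \frac{N'}{d-\sum_j\tau_j^2}=\sigma,\qquad (1-\tau_j)^2\sigma=\min(\sigma,s_j).
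\]
It follows that $N'/d\ge\sigma(1-\max_j\tau_j)=\sqrt{\sigma\min(\sigma,s_{\min})}$. By \Cref{lem:adm}(b), $N'/d\le\bar c=O(s_{\min})$. Hence $\sigma=O(N/d)=O(s_{\min})$, and the $\tau_j$ are bounded away from one. Also $N/d=o(d)$, because $N/d\le n_1$ if $M\le d$ and $N/d\le\bar c=O(d/\log d)$ otherwise.

Apply \Cref{lem:write} with the shielding levels $(1-r)\tau_j$. W.o.p., $\max_{z\neq y}|G_{zy}|=o(1)$ and
\[
I_z\le n_z+(1+o(1))\frac{\min(\sigma,s_z)}{1+\epsilon}+\tilde O(\sqrt d)\qquad\text{for all }z.
\]
The right side is $o(d)$, and is at most $(1+o(1))c_z/(1+\epsilon)$, uniformly in $z$. We condition on the output embeddings and conclude by \eqref{eq:check} and \Cref{thm:construct}. \qed

\subsection{Proof of \Cref{thm:main}: Above the Threshold}

\paragraph{Step 1: Reductions.}
Fix $\epsilon\in(0,1)$ such that $n'=n/(1+\epsilon)$ is not admissible. Along any subsequence with $\max_jn_j/c_j\ge1+\epsilon/2$, the claim follows from \Cref{thm:kraft}. So assume that $n_j\le(1+\epsilon/2)c_j$ for all $j$. If $N>3d\bar c$, delete inputs until $N=\lfloor3d\bar c\rfloor$, and sort the classes again. This preserves the bounds on $n_j$, and $n'$ remains inadmissible by \Cref{lem:adm}(b). We may thus assume that $N\le3d\bar c$.

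Let $N'$, $s_j$ and $F$ refer to $n'$. Then $s_j\ge\epsilon c_j/4$, so $n'$ satisfies \eqref{eq:K} and must violate \eqref{eq:W}. By \Cref{lem:adm}(a), we have $M>d$ and $s_{\min}Md/(M-d)<N'\le M\bar c$. Therefore
\[
M\ge(1+\Omega(\epsilon))\,d,\qquad N=O(d^2/\log d).
\]

\paragraph{Step 2: The shielding levels.}
By \Cref{lem:adm}(a), there is a $\tau$ with $\sum_j\tau_j=d$ and cost $\sum_js_j\tau_j/(1-\tau_j)<N'$. Let $j_0=\lceil d\log d\rceil$. If $M>j_0$, replace the entries with $j>j_0$ by their mean $\bar\tau$. For these $j$ we have $s_j\ge c_M-N/j_0=(1-o(1))c_M$, and the average of these $s_j$ is at most $\bar c=(1+o(1))c_M$. By Jensen's inequality, the cost grows by a factor of at most $1+o(1)$. Since $M\bar\tau\le d+j_0$, we now have $\tau_j\le\min(1,2j_0/j)$ for all $j$.

Next multiply $\tau$ by $1-r$, which lowers the cost, and define $\lambda$, $\mS$, $\mu$ and $\vb$ by \eqref{eq:write}. Here $\nu=r$ and $1+\lambda_j\le1/r$. Put $A=\sum_jn_j(1+\lambda_j)$. The cost bound $\sum_j(c_j-n_j')\lambda_j\le(1+o(1))N'$ becomes
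\begin{align}\label{eq:gap}
\sum_jc_j\lambda_j\le(1+o(1))\frac{A}{1+\epsilon}.
\end{align}
As $\sum_j\lambda_j\ge(1-r)d$, this implies $A\gtrsim d^2/\log d$ and $N\ge rA\gtrsim d^2/\log^3d$.

\paragraph{Step 3: The certificate.}
Choose $\delta\in(0,\frac14]$ and $T$ with $((1+\epsilon)(1-\delta))^{-1/2}<1-1/T$. With $\bar\vu=\frac1M\sum_z\vu_z$, set
\[
\vv_z=\vu_z-\bar\vu,\qquad a_x=1+\lambda_{f^*(x)},\qquad \Gamma_{zx}=\lambda_zG_{zf^*(x)},\qquad \theta_z^2=2(1-\delta)\log(z+1).
\]
Sort the inputs by $a_x$ and deal them cyclically into $T$ groups. The group weights differ by at most $1/r$, and at least $N/3$ inputs lie outside each group. We apply \Cref{lem:write} to $n$, and also to the class sizes outside each group. All estimates below hold w.o.p.\ over the $\vu_z$, on which we then condition.

\paragraph{Step 4: The total weight.}
Since $\mS\vb_y=\mu_y\vu_y$, we have
\begin{align}\label{eq:trace}
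r\tr\mB+\sum_z\lambda_zI_z=\tr(\mS\mB)=\sum_yn_y\mu_y=(1+o(1))A.
\end{align}
Using $\sum_x\Gamma_{zx}^2=\lambda_z^2I_z$, Cauchy--Schwarz, \eqref{eq:gap} and \eqref{eq:trace}, we obtain
\[
\sum_zp_z=\frac{\sum_z\lambda_z\sqrt{I_zc_z}}{A\sqrt{1-\delta}}\le\frac{1+o(1)}{\sqrt{(1+\epsilon)(1-\delta)}} .
\]
This is the first hypothesis of \Cref{thm:lower}.

\paragraph{Step 5: The value of $\zeta$.}
We have $I_z=\tilde O(d)$ and $\lambda_z\le\tau_z/r$, so $p_z=\tilde O(\tau_z/d)=\tilde O(1/\max(d,z))$. Also $1/q_z=\tilde O(z^{1-\delta})$. Hence $p_z/q_z=\tilde O(d^{-\delta})$. By \Cref{lem:conc}(a,c), $\norm{\bar\vu}=\tilde O(d^{-1/2})$ and $\ip{\vv_z}{\vv_{z'}}=\tilde O(d^{-1/2})$ for $z\ne z'$.

Let $\mB_i$ be the matrix $\mB$ for the class sizes outside $X_i$. Then $\sum_{x\notin X_i}\Gamma_{zx}\Gamma_{z'x}=\lambda_z\lambda_{z'}\vu_z^\top\mB_i\vu_{z'}$. By \Cref{lem:write}, $\vu_z^\top\mB_i\vu_{z'}=\tilde O(\sqrt d)$ for $z\ne z'$, whereas
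\[
\vu_z^\top\mB_i\vu_z\ge\frac{r^2N}{3d}-\tilde O(\sqrt d)\gtrsim\frac{d}{\log^7d}.
\]
So \eqref{eq:zeta} holds with $\zeta=\tilde O(d^{-\delta})$. Since $\theta^2=O(\log d)$, we get $\theta^4\zeta\to0$.

\paragraph{Step 6: The error terms.}
Realize the $\vu_z$ as the normalized rows of a standard Gaussian matrix $\mX\in\R^{M\times d}$. By \Cref{lem:conc}(a,d), the matrix with rows $\vu_z$ differs from $\mX/\sqrt d$ by $o(\sqrt{M/d})$ in operator norm. After centering its rows, $\mX$ has the singular values of a standard Gaussian $(M-1)\times d$ matrix. These are $\Omega(\sqrt M)$, because $M\ge(1+\Omega(\epsilon))d$. Hence $\sum_z\norm{\mW^\top\vv_z}^2\gtrsim\frac Md\norm\mW_F^2$, and we may take $\kappa^2=O(d)$. In particular,
\[
d(1+\kappa^2\zeta)\sum_xa_x^2=\tilde O(d^{4-\delta})=o(A^2).
\]
Let $\vs=\sum_z\lambda_z\vu_z$, which has norm $\tilde O(\sqrt d)$ by \Cref{lem:conc}(c). For $y=f^*(x)$, the identity $\sum_z\lambda_zG_{zy}\vu_z=\mu_y\vu_y-r\vb_y$ gives
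\[
\vD_x=(1+\lambda_y-\mu_y)\vu_y+r\vb_y-\big(1+\lambda_y-\ip{\vs}{\vb_y}\big)\bar\vu .
\]
We have $\sum_yn_y\ip{\vs}{\vb_y}^2=\vs^\top\mB\vs=\tilde O(d^2)$. Together with \eqref{eq:trace}, this yields
\[
\sum_x\norm{\vD_x}^2\le3r^2\tr\mB+\tilde O(d)\le4rA+\tilde O(d).
\]
Therefore $d\kappa^2\sum_x\norm{\vD_x}^2/A^2=O(r\log d)+\tilde O(1/d)\to0$. \Cref{thm:lower} applies. Its conclusion is that $f^*$ is not storable, since $\vv_y-\vv_z=\vu_y-\vu_z$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of \Cref{cor:large}]
Condition \eqref{eq:simple} says that $N\le F(c_M)$, so it implies \eqref{eq:W}. Conversely, let $n$ be admissible, so that $N\le(1+o(1))dc_M$. For $\sigma\le c_M$ we have $\tau_j(\sigma)\le\tau_j(c_M)\le n_j/c_M$, and thus $F'(\sigma)\ge-o(d)$. For fixed $\eta>0$ and $\sigma\ge(1+\eta)c_M$, every $j\ge M/2$ has $\tau_j(\sigma)=\Omega(1)$, and thus $F'(\sigma)<0$. Since $F'\le d$ everywhere, $\sup F\le F(c_M)+o(dc_M)$. The left side of \eqref{eq:simple} is therefore at most $(1+o(1))dc_M$. It is convex in $n$ and vanishes at $n=0$, so $(1-o(1))n$ satisfies \eqref{eq:simple}.
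\end{proof}

\begin{proof}[Proof of \Cref{cor:free}]
Both lower bounds on $\rho$ follow from \Cref{lem:adm}(b). In the first case, every bounded multiple of $n$ satisfies \eqref{eq:K}, and its penalty in \eqref{eq:simple} is $O(\sum_jn_j^2/c_M)=o(N)$. In the second case, let the common size be $K<\min(1,d/M)c_M$. Then $s_{\min}=c_M-K>0$, and \Cref{lem:adm}(a) gives $\sup F\ge MK$.
\end{proof}

\begin{proof}[Proof of \Cref{cor:example}]
Write $K=xd/(2\log d)$. Condition \eqref{eq:K} becomes $x\le1+o(1)$. Unused outputs have no penalty in \eqref{eq:simple}. All but $o(d)$ of the used outputs have $c_j=(1+o(1))d/(2\log d)$, and each penalty is at most $c_M$. In the limit, \eqref{eq:simple} therefore reads
\[
\beta x+\beta\big(\gamma^{-1/2}-\sqrt{1-x}\big)_+^2\le1/\gamma .
\]
The left side is continuous and strictly increasing on $[0,1]$. It equals $\beta x$ for $x\le1-1/\gamma$, and $\beta\big(1+1/\gamma-2\sqrt{(1-x)/\gamma}\big)$ otherwise. The largest $x\in[0,1]$ satisfying the inequality is $x_*$.
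\end{proof}

\begin{proof}[Proof of \Cref{cor:all}]
By \Cref{lem:adm}(b,c),
\[
\max\Big\{\max_j\frac{n_j}{c_j},\frac{N}{d\bar c}\Big\}\le\rho\le\max_j\frac{n_j}{c_j}+\frac{N}{dc_M},
\]
which is the first claim. If $\rho\to0$, then $n_1=o(d)$ and \Cref{thm:main} applies. Now let $\rho\to\infty$. Storage requires the first class to lie in an open halfspace through the origin. This has probability $2^{1-n_1}\sum_{i<d}\binom{n_1-1}{i}$ \citep{wendel}, which tends to zero if $n_1\ge3d$. If $n_1<3d$, keep $\lceil n_j/\sqrt\rho\rceil$ inputs of each class. The remaining map has classes of size $o(d)$ and load at least $\sqrt\rho$, so \Cref{thm:main} applies to it.
\end{proof}

\section{Proofs for Section \ref{sec:construction}}\label{app:construction}

\subsection{Proof of \Cref{thm:construct}}

Let $\bar I_z=\max(I_z,d/\log^2d)$. Since $M\le d^{O(1)}$, the hypothesis also holds for $\bar I_z$. In particular $\max_z\bar I_z=o(d)$, $\sum_ze^{-d/(2\bar I_z)}\le1/e$, and $N\le Md$. Fix $\eta\in(0,\frac1{10})$ so small that
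\begin{align}\label{eq:eta}
(1-5\eta)^2(1-\eta)>1-\epsilon,\qquad 64\,e^{-1/(5s^2)}\le(s/2)^5\quad\text{for }0<s\le\eta .
\end{align}
Let $\eta_t=2^{-t}\eta$, and let $t_*$ be the first $t$ with $\eta_t\le1/\log d$. Choose disjoint blocks of input coordinates, of sizes $d_0=\lfloor(1-\eta)d\rfloor$ and $d_t=\lfloor\eta_td\rfloor$ for $1\le t\le t_*$. Let $\ve_x^t$ be the projection of $\ve_x$ onto block $t$.

\paragraph{Step 1: The weights.}
For amplitudes $\alpha_x^t\ge0$, define
\[
\mW=\sum_{t=0}^{t_*}\frac1{d_t}\sum_x\alpha^t_x\,\vb_{f^*(x)}(\ve_x^t)^\top,\qquad
\xi^t_{xz}=\frac1{d_t}\sum_{x'\ne x}\alpha^t_{x'}G_{zf^*(x')}\ip{\ve^t_{x'}}{\ve^t_x}.
\]
We set $\alpha^0_x=1$ and $\alpha_x^{t+1}=2D_x^t$, where the deficits are
\[
D^0_x=\Big(\max_z\xi^0_{xz}-(1-4\eta)\Big)_++\big(-\xi^0_{xf^*(x)}-\eta\big)_+,\qquad
D^t_x=2\Big(\max_z|\xi^t_{xz}|-\eta_t\Big)_+\quad(t\ge1).
\]
Thus $\alpha^t$ depends only on the blocks before $t$. Round $t$ contributes
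\[
\alpha_x^t\big(1-G_{zf^*(x)}\big)\frac{\norm{\ve_x^t}^2}{d_t}+\xi^t_{xf^*(x)}-\xi^t_{xz}
\]
to the margin of $x$ against $z\ne f^*(x)$. W.o.p.\ the coefficient of $\alpha_x^t$ is $1+o(1)$, uniformly. The contribution is then at least $\frac52\eta-D_x^0$ for $t=0$, and at least $D_x^{t-1}-D_x^t-2\eta_t$ for $t\ge1$. Summing, every margin is at least $\eta/2-D_x^{t_*}$. It remains to show that all $D_x^{t_*}$ vanish.

We prove by induction that w.o.p., for $1\le t\le t_*$,
\begin{align}\label{eq:inv}
\max_x\alpha_x^t\le8\log d,\qquad I_z^t:=\sum_x\big(\alpha_x^tG_{zf^*(x)}\big)^2\le\eta_t^5\,\bar I_z\quad\text{for all }z .
\end{align}
Note that $I_z^0=I_z$. Fix $t\ge0$, condition on the earlier blocks, and assume \eqref{eq:inv} if $t\ge1$. In either case $I_z^t=o(d_t)$.

\paragraph{Step 2: Decoupling.}
Partition the inputs into $L=\lceil\log^6d\rceil$ parts, such that each part contributes at most $2I_z^t/L+\tilde O(1)$ to each $I_z^t$. A uniformly random partition has this property w.o.p.\ by \Cref{lem:conc}(b), so one exists. For $x$ in a part $P$, let $\tilde\xi_{xz}$ be the sum defining $\xi^t_{xz}$, restricted to $x'\notin P$.

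Given $\ve_x^t$, both $\xi^t_{xz}$ and $\xi^t_{xz}-\tilde\xi_{xz}$ are centered Gaussians. W.o.p.\ their variances are at most $1$ and $4/\log^6d$, respectively. Hence w.o.p.
\[
|\xi^t_{xz}|\le2\log d,\qquad |\xi^t_{xz}-\tilde\xi_{xz}|\le\frac{2}{\log^2d}\le\frac{\eta_t}2\qquad\text{for all }x,z .
\]
On this event $D_x^t\le\min(\tilde D_x,4\log d)$, where
\[
\tilde D_x=\begin{cases}
\big(\max_z\tilde\xi_{xz}-(1-5\eta)\big)_++\big(-\tilde\xi_{xf^*(x)}-\eta/2\big)_+ & \text{if }t=0,\\[2pt]
2\big(\max_z|\tilde\xi_{xz}|-\eta_t/2\big)_+ & \text{if }t\ge1.
\end{cases}
\]
This gives the first bound in \eqref{eq:inv} for $t+1$.

\paragraph{Step 3: The deficits shrink.}
Fix a part $P$, and condition on the embeddings outside it. The $\tilde D_x$ for $x\in P$ are then independent. Each $\tilde\xi_{xz}$ is a centered Gaussian, and by \Cref{lem:conc}(a) its variance is w.o.p.\ at most $(1+o(1))I_z^t/d_t\le1$. We bound maxima by sums and use \Cref{lem:gauss}(a). For $t=0$, the first condition in \eqref{eq:eta} gives
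\[
\E\tilde D_x^2\le\sum_ze^{-(1-\epsilon)d/(2\bar I_z)}+\max_ze^{-\eta^2d/(10\bar I_z)}=:\psi_0=o(1).
\]
For $t\ge1$ the variance is at most $(1+o(1))\eta_t^4\bar I_z/d$, so
\[
\E\tilde D_x^2\le4\sum_z\exp\Big(-\frac1{5\eta_t^2}\cdot\frac{d}{2\bar I_z}\Big)\le4e^{-1/(5\eta_t^2)}=:\psi_t ,
\]
and likewise $\P(\tilde D_x>0)\le\psi_t$.

Apply \Cref{lem:conc}(b) to $\sum_{x\in P}G_{zf^*(x)}^2\min(\tilde D_x,4\log d)^2$, and sum over the parts. W.o.p.,
\[
I_z^{t+1}\le8\psi_tI_z+\tilde O(1)\qquad\text{for all }z .
\]
We have $8\psi_t\le\eta_{t+1}^5/2$, since $\psi_0=o(1)$ and by \eqref{eq:eta} for $t\ge1$. Also $\eta_{t+1}^5\bar I_z\gtrsim d/\log^7d$, which absorbs the additive term. This proves \eqref{eq:inv} for $t+1$.

In the last round $\psi_{t_*}\le4e^{-(\log d)^2/5}$. A union bound over $x$ shows that w.o.p.\ all $D_x^{t_*}$ vanish. \qed

\subsection{Proof of \Cref{lem:write}}

All estimates hold w.o.p., uniformly in the indices. Let $\mQ=\mS^{-1}$ and $\mQ_z=(\mS-\lambda_z\vu_z\vu_z^\top)^{-1}$. Both have norm at most $1/r$, and $\mQ_z$ is independent of $\vu_z$. Note that $\lambda_z\le1/r$ and $\sum_z\lambda_z\le d/r$. With $m_z=\vu_z^\top\mQ_z\vu_z$, we have the identities
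\begin{align}\label{eq:SM}
\mQ=\mQ_z-\lambda_z\mQ_z\vu_z\vu_z^\top\mQ,\qquad \mQ\vu_z=\frac{\mQ_z\vu_z}{1+\lambda_zm_z}.
\end{align}

\paragraph{Step 1: The write vectors.}
Let $m=\frac1d\tr\mQ$. Since $\mQ-\mQ_z$ has rank at most one, \Cref{lem:conc}(a) gives $m_z=m+\tilde O(d^{-1/2})$. Therefore
\[
1=\frac{\tr(\mS\mQ)}d=\nu m+\frac1d\sum_z\frac{\lambda_zm_z}{1+\lambda_zm_z}=\Phi(m)+\tilde O(d^{-1/2}),
\]
where $\Phi(s)=\nu s+\frac1d\sum_z\lambda_zs/(1+\lambda_zs)$. We have $\Phi(1)=1$ and $\Phi'\ge r$ on $[0,\infty)$. Hence $m$ and all $m_z$ equal $1+\tilde O(d^{-1/2})$. By \eqref{eq:SM}, $\mu_z=\lambda_z+1/m_z$, which is the first claim. For $y\ne z$, the vector $\mQ_z\vu_y$ is independent of $\vu_z$. So $\vu_z^\top\mQ\vu_y=\tilde O(d^{-1/2})$ by \eqref{eq:SM}, and thus $G_{zy}=\tilde O(d^{-1/2})$.

\paragraph{Step 2: The matrix $\mB$.}
Let $\mH=\sum_yn_y(1+\lambda_y)^2\vu_y\vu_y^\top$, and let $\mH_z$ omit the term $y=z$. By \Cref{lem:conc}(b), $\norm\mH=\tilde O(d)$. By Step 1, $\norm{\mB-\mQ\mH\mQ}=\tilde O(\sqrt d)$, so $\norm\mB=\tilde O(d)$. Separating the $z$th term of $\mH$ gives
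\[
\vu_z^\top\mB\vu_y=n_z\mathbf 1(y=z)+\frac{\vu_z^\top\mQ_z\mH_z\mQ\vu_y}{1+\lambda_zm_z}+\tilde O(\sqrt d).
\]
For $y\ne z$, \eqref{eq:SM} shows that $\norm{\mQ\vu_y-\mQ_z\vu_y}=\tilde O(d^{-1/2})$. The vector $\mQ_z\mH_z\mQ_z\vu_y$ has norm $\tilde O(d)$ and is independent of $\vu_z$. Hence $\vu_z^\top\mB\vu_y=\tilde O(\sqrt d)$.

For $y=z$, the middle term equals $(1+\lambda_zm_z)^{-2}\vu_z^\top\mQ_z\mH_z\mQ_z\vu_z$. The matrix $\mQ_z\mH_z\mQ_z-\mQ\mH\mQ$ has rank at most three and norm $\tilde O(d)$. With $\sigma_*=\frac1d\tr\mB$, \Cref{lem:conc}(a) therefore gives
\[
I_z=n_z+(1-\tau_z)^2\sigma_*+\tilde O(\sqrt d).
\]

\paragraph{Step 3: The value of $\sigma_*$.}
Substitute this into the identity $\nu\tr\mB+\sum_z\lambda_zI_z=\tr(\mS\mB)=\sum_yn_y\mu_y$. The terms $\sum_z\lambda_zn_z$ cancel, leaving
\[
\sigma_*\Big(\nu d+\sum_z\tau_z(1-\tau_z)\Big)=N+\tilde O(d^{3/2}).
\]
The factor in parentheses equals $d-\sum_z\tau_z^2\ge rd$. Dividing by it completes the proof. \qed

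\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of \Cref{thm:lower}]
Let $h(s)=\E[g\mid g>s]\ge s$. Write $\E_i$ for expectation conditional on the inputs outside $X_i$. For a matrix $\mW$, write $\vw_z=\mW^\top\vv_z$ and $\omega(\mW)=\max_z\norm{\vw_z}$.

\paragraph{Step 1: Assigning competitors.}
Define $\vt_z=\sum_x\Gamma_{zx}\ve_x$ and $\vt_z^i=\sum_{x\notin X_i}\Gamma_{zx}\ve_x$, so that $\vt_z=\frac1{T-1}\sum_i\vt_z^i$. When $\vt_z^i\ne0$, let $\vg_z^i=\vt_z^i/\norm{\vt_z^i}$. By \Cref{lem:conc}(a), polarization and \eqref{eq:zeta}, w.o.p.
\[
\norm{\vt_z^i}\le(1+o(1))A\theta_zp_z,\qquad |\ip{\vg^i_z}{\vg^i_{z'}}|=O(\zeta)\qquad\text{for all }z\ne z'.
\]
Call this event $\mathcal E_i$. It depends only on the inputs outside $X_i$. For $x\in X_i$, set
\[
p_z^i=\frac{\norm{\vt_z^i}}{(T-1)A_ih(\theta_z)},\qquad \pi_{xz}=\frac{p_z^i}{q_z}\mathbf 1\big(\ip{\vg_z^i}{\ve_x}>\theta_z\big),
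\]
with $\pi_{xz}=0$ if $\vt_z^i=0$ or if $\mathcal E_i$ fails. On $\mathcal E_i$ we have $\E_i\pi_{xz}=p_z^i$ and $\E_i[\pi_{xz}\ve_x]=\vt_z^i/((T-1)A_i)$. So when all $\mathcal E_i$ hold,
\begin{align}\label{eq:rebuild}
\vt_z=\sum_i\sum_{x\in X_i}a_x\E_i[\pi_{xz}\ve_x].
\end{align}
On $\mathcal E_i$ we also have $p_z^i\le(1+o(1))\frac T{T-1}p_z$. Hence $\pi_{xz}\le3\zeta$, and $\sum_zp_z^i\le1-2\epsilon$ for a fixed $\epsilon>0$.

\paragraph{Step 2: Truncation.}
Let $S_x=\sum_z\pi_{xz}$ and $\chi_x=\mathbf 1(S_x\le1-\epsilon)$. For $x\in X_i$, \Cref{lem:gauss}(c) shows that the conditional variance of $S_x$ is at most $3\zeta+O(\zeta\theta^2)$. If $\chi_x=0$, then $S_x-\E_iS_x\ge\epsilon$, and so $S_x\le2\epsilon^{-2}(S_x-\E_iS_x)^2$. Therefore
\[
\E_i[(1-\chi_x)S_x]=O(\zeta\theta^2).
\]
For any fixed vector $\vw$, \Cref{lem:gauss}(b) gives $\E_i[\pi_{xz}\ip{\vw}{\ve_x}^2]\le(\theta^2+2)\norm\vw^2\,\E_i\pi_{xz}$. Define
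\[
\mR_1=\sum_i\sum_{x\in X_i}a_x\E_i\Big[(1-\chi_x)\sum_z\pi_{xz}\vv_z\ve_x^\top\Big].
\]
By Cauchy--Schwarz over $(z,\ve_x)$, simultaneously for every matrix $\mW$,
\begin{align}\label{eq:R1}
|\ip{\mW}{\mR_1}|\le O(\theta^2\sqrt\zeta)\,A\,\omega(\mW)=o(A)\,\omega(\mW).
\end{align}

\paragraph{Step 3: Fluctuations.}
Let $\vy_x=\chi_x\sum_z\pi_{xz}\vv_z$. Since $\chi_xS_x\le1$, $\pi_{xz}\le3\zeta$ and $\norm{\vv_z}\le2$, \eqref{eq:zeta} gives $\norm{\vy_x}^2\le13\zeta$. Define
\[
\mY=\sum_xa_x\vy_x\ve_x^\top,\qquad
\mR_2=\sum_i\sum_{x\in X_i}a_x\big(\E_i[\vy_x\ve_x^\top]-\vy_x\ve_x^\top\big),\qquad
\mR_3=\sum_x\vD_x\ve_x^\top .
\]
By \eqref{eq:rebuild} and the definition of $\vD_x$, when all $\mathcal E_i$ hold,
\begin{align}\label{eq:identity}
\sum_xa_x\vv_{f^*(x)}\ve_x^\top=\sum_z\vv_z\vt_z^\top+\mR_3=\mY+\mR_1+\mR_2+\mR_3 .
\end{align}
Within each group, the terms of $\mR_2$ are conditionally independent and centered. Hence $\E\norm{\mR_2}_F^2\le13T\zeta d\sum_xa_x^2$. Also $\E\norm{\mR_3}_F^2=d\sum_x\norm{\vD_x}^2$. By the third hypothesis and Markov's inequality, with high probability
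\begin{align}\label{eq:R23}
\kappa\big(\norm{\mR_2}_F+\norm{\mR_3}_F\big)=o(A).
\end{align}
Next, symmetrization and the contraction inequality give
\[
\E\sup_{\norm\vw=1}\sum_xa_x\Big(\frac1{\sqrt{2\pi}}-\ip{\vw}{\ve_x}_+\Big)\le2\Big(d\sum_xa_x^2\Big)^{1/2}=o(A).
\]
So with high probability,
\begin{align}\label{eq:small}
\sum_xa_x\ip{\vw}{\ve_x}_+\ge\frac A4\norm\vw\qquad\text{for all }\vw\in\R^d .
\end{align}

\paragraph{Step 4: The contradiction.}
None of the events above involves $\mW$. Suppose that they all hold, and that some $\mW$ satisfies all the constraints. Projecting its columns onto the span of the $\vv_z$ does not change any $\vw_z$. We may therefore assume that $\norm\mW_F\le\kappa\omega$, where $\omega=\omega(\mW)$. The constraints are strict, so $\omega>0$.

Let $m_x=\ip{\vw_{f^*(x)}}{\ve_x}=\max_z\ip{\vw_z}{\ve_x}$. Since $\sum_z\vw_z=0$, we have $m_x\ge0$. Consequently
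\[
\ip{\mW}{\mY}=\sum_xa_x\chi_x\sum_z\pi_{xz}\ip{\vw_z}{\ve_x}\le(1-\epsilon)\sum_xa_xm_x .
\]
Pair \eqref{eq:identity} with $\mW$, and use \eqref{eq:R1} and \eqref{eq:R23}. This gives
\[
\sum_xa_xm_x\le(1-\epsilon)\sum_xa_xm_x+o(A)\,\omega .
\]
But \eqref{eq:small}, applied to the longest $\vw_z$, gives $\sum_xa_xm_x\ge A\omega/4$. These two bounds are incompatible.
\end{proof}

\section{Technical Lemmas}\label{app:technical}

\begin{lemma}\label{lem:conc}
The following estimates hold.
\begin{enumerate}
\item[(a)] Let $\vu$ be uniform on the unit sphere of $\R^d$, and let $\mA$ and $\vv$ be fixed. Then w.o.p.\ $|\vu^\top\mA\vu-\frac1d\tr\mA|\le\norm\mA d^{-1/2}\log d$ and $|\ip\vu\vv|\le\norm\vv d^{-1/2}\log d$. If $\vg\sim\mathcal N(0,\mI_k)$ and $k\ge\sqrt d$, then w.o.p.\ $|\norm\vg^2/k-1|\le k^{-1/2}\log d$.
\item[(b)] Let $\mX_i$ be independent positive semidefinite $k\times k$ matrices of norm at most $L$, where $k\ge1$. Then $\norm{\sum_i\mX_i}\le2\norm{\sum_i\E\mX_i}+Lt$ with probability at least $1-ke^{-t}$.
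\item[(c)] If the $\vu_z$ are independent centered unit vectors and the $\lambda_z$ are fixed, then w.o.p.\ $\norm{\sum_z\lambda_z\vu_z}\le(\sum_z\lambda_z^2)^{1/2}\log d$.
\item[(d)] For $k\ge d$, all singular values of a standard Gaussian $k\times d$ matrix lie within $\sqrt d+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$.
\end{enumerate}
\end{lemma}

Parts (a) and (d) are standard consequences of concentration on the sphere and in Gauss space \citep{vershynin}. Part (b) is the matrix Chernoff bound \citep{tropp}, which we use with $t=\log^2d$. Part (c) follows from the bounded differences inequality.

\begin{lemma}\label{lem:gauss}
Let $g,g'$ be jointly Gaussian, each standard, with correlation $\varrho$.
\begin{enumerate}
\item[(a)] For $v>0$ and $a\ge0$, we have $\E(\sqrt vg-a)_+^2\le\frac v2e^{-a^2/(2v)}$.
\item[(b)] For $s\ge1$, we have $s\le\E[g\mid g>s]\le s+1/s$ and $\E[g^2\mid g>s]\le s^2+2$.
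\item[(c)] If $s,s'\in[1,\theta]$ and $|\varrho|\theta^2\le\frac12$, then for an absolute constant $C$,
\[
\P(g>s,\,g'>s')\le\big(1+C|\varrho|\theta^2\big)\,\P(g>s)\,\P(g'>s').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by shifting the integral and using $(x+a)^2\ge x^2+a^2$ for $x\ge0$. Let $\varphi$ be the standard Gaussian density. Then $\E[g\mid g>s]=\varphi(s)/\P(g>s)$, so the first claim in (b) is the usual bound on Mills' ratio. The second follows from $\E[g^2\mid g>s]=1+s\,\E[g\mid g>s]$.

For (c), the derivative of $\P(g>s,g'>s')$ in the correlation is the bivariate density at $(s,s')$ \citep{plackett}. At any correlation $t$ with $|t|\le|\varrho|$, this density is at most
\[
(1-t^2)^{-1/2}e^{tss'}\varphi(s)\varphi(s')\le2\varphi(s)\varphi(s')\le8\theta^2\,\P(g>s)\,\P(g'>s'),
\]
where the last step uses (b). Integrating from $0$ to $\varrho$ proves the claim.
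\end{proof}

\end{document}
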